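# The Memory Cost of Control with Multiple Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

When the actuators of a system are updated at different periods, the optimal policy of Lee, Lee and Kim consists of $L$ decision rules, where $L$ is the least common multiple of the periods. We study how far this representation can be compressed. For a finite MDP with rewards in $[0,1]$ and effective horizon $H$, we show that an $\varepsilon$-optimal policy can be stored in $\tilde O(|S||A|\min\{L,|S|,H^3/\varepsilon^2\})$ bits.

We also prove lower bounds, which hold even for agents that learn online and know the time. They assume that one actuator has period one, that $\varepsilon$ and the sum of the periods are at most a small constant times $H$, and that $|A|$ is at most a small constant times $|S|$. For every such vector of periods with $2\le L\le H^3/\varepsilon^2$, the table of $L$ rules is optimal up to a constant factor when $|A|$ is bounded and $|S|\gtrsim L\log|S|$. For a fixed number $m\ge2$ of actuators, with the period-one actuator binary and $H,|S|$ large, the worst case over periods is $\tilde\Theta(|S||A|\min\{H^{m-1},|S|,H^3/\varepsilon^2\})$ bits. A policy for a single task can therefore be nearly as large as the transition model.

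## 1 Introduction

Robots and traffic networks have inputs that cannot all be changed at the same rate. Lee, Lee and Kim [1] model such systems as factored-action MDPs in which actuator $k$ holds its value for $c^k$ steps. They show that stationary policies can be arbitrarily suboptimal, whereas a policy of period $L=\operatorname{lcm}(c^1,\dots,c^m)$ is optimal. Accordingly, their policy iteration algorithm keeps one decision rule for each of the $L$ phases.

This representation appears redundant. All $L$ rules derive from one transition kernel and one reward function, and $L$ can be exponential in the number of actuators. One might hope that sharing parameters across phases, and tolerating a small loss, would bring the memory back to about that of one Q-table.

In this paper, we show that the dependence on $L$ can be removed, and we quantify what must replace it. Write $H=1/(1-\gamma)$. Our upper bound is the smallest of three costs: the table, the model, and a sketch with $\tilde O(H^3/\varepsilon^2)$ bits per state-action pair. Our lower bound shows that nothing substantially better exists in the worst case. It applies when one actuator acts at every step, the periods and $\varepsilon$ are small relative to $H$, and $|A|$ is small relative to $|S|$.

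For example, take four binary actuators, $H=|S|^{1/3}$ and $\varepsilon=1$. As $|S|$ grows, our results give:

| Periods | Bits of memory |
|---|---|
| All equal to one | $O(\lvert S\rvert)$ |
| Each dividing the next | $\tilde O(\lvert S\rvert^{4/3})$ |
| One, and three suitable primes | $\tilde\Theta(\lvert S\rvert^{2})$ |

## 2 Preliminaries

### 2.1 Action persistence

A factored-action MDP has a finite state set $S$, a finite action set $A=A^1\times\dots\times A^m$ with all $|A^k|\ge2$, a kernel $P$, rewards $R\in[0,1]$, and a discount factor $\gamma\in(0,1)$. For a set $J$ of actuators, let $A^J=\prod_{k\in J}A^k$. We write $\|c\|=\sum_kc^k$ and $c_{\max}=\max_kc^k$.

The actuators *due* at time $t$ are $I_t=\{k:c^k\mid t\}$. Given the previous action $\bar a$ and a proposal $a$, the executed action $\Gamma_{t,\bar a}(a)$ agrees with $a$ on $I_t$ and with $\bar a$ elsewhere. By [1], the optimal values are $L$-periodic and satisfy

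$$Q_t^*(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V^*_{t+1}(s',a),\qquad V_t^*(s,\bar a)=\max_aQ_t^*(s,\Gamma_{t,\bar a}(a)).\tag{1}$$

### 2.2 Memory

A *$B$-bit agent* carries $B$ bits from one step to the next. At each step it sees the time, the state, and the previous action and reward. It then proposes an action and may rewrite its memory. It may use randomness and unlimited computation within a step.

The agent's program may depend on $S,A,c,\gamma,\varepsilon$, but not on $(P,R)$. Its initial memory may depend on $(P,R)$ arbitrarily.

Let $a_t$ and $r_t$ be the executed action and the reward. For $0<\varepsilon\le H$, the agent is *$\varepsilon$-optimal* if, from every initial condition,

$$\limsup_{t\to\infty}\ \mathbb E\Big[Q_t^*(s_t,a_t)-\sum_{j\ge0}\gamma^jr_{t+j}\Big]\le\varepsilon.\tag{2}$$

Let $\operatorname{Mem}(c,\varepsilon)$ be the least $B$ for which one $B$-bit agent can be initialized to be $\varepsilon$-optimal on every $(P,R)$.

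Requirement (2) concerns only the agent's own trajectory after an arbitrarily long learning period. Lower bounds on $\operatorname{Mem}$ therefore cover both stored policies and online learners. Our upper bounds meet the stronger requirement

$$Q_t^\pi(s,a)\ge Q_t^*(s,a)-\varepsilon\quad\text{for all }t,s,a.\tag{3}$$

Put $\ell=\ln(2|S||A|H^2/\varepsilon)$, and note that $m=O(\ell)$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$.

## 3 Compressing Action-Persistent Policies

Discounting makes distant update times unimportant. Set

$$\alpha=\frac{\varepsilon}{32H^{3/2}},\qquad h=\lceil H\ln(8/\alpha^2)\rceil=O(H\ell).$$

Call $(I_t,\dots,I_{t+h-1})$ the *pattern* at time $t$. Let $\Lambda\le L$ be the number of patterns, and fix one representative time for each.

**Theorem 1.** *For every $c$ and $0<\varepsilon\le H$, a deterministic policy satisfying (3) can be encoded in*

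$$|S||A|\cdot\min\big\{\Lambda,\ O(|S|\ell),\ O(m\ell^2H^3/\varepsilon^2)\big\}$$

*bits. If $c^1=1$, then $\Lambda\le(h+1)^{m-1}$. If each period divides the next, then $\Lambda\le(m+1)h$.*

The proof is in Appendix A. The first two terms come from storing decision rules and storing a rounded model. The third comes from Algorithm 1, which corrects a surrogate kernel until it accurately predicts its own optimal values. Below, $\operatorname{sd}_q(g)$ is the standard deviation of $g$ under $q$.

**Algorithm 1: Sketching an action-persistent MDP**

1. Round the rewards down to multiples of $\varepsilon/(4H)$ and store them. Initialize every row of $\hat P$ to be uniform.
2. Solve (1) with $\hat P$ and the rounded rewards, obtaining $\hat Q,\hat V$.
3. Look for a pair $(s,a)$, a representative time $t$, and $g\in\{\hat V_t(\cdot,a),\ \hat V_t(\cdot,a)^2/H\}$ such that
$$|\langle p-q,g\rangle|>2\alpha(\operatorname{sd}_q(g)+\alpha H),\qquad p=P(\cdot|s,a),\quad q=\hat P(\cdot|s,a).$$
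If there is none, stop and use the policy greedy for $\hat Q$.
4. Record $(s,a)$, the pattern, the choice of $g$, and the sign of $\langle p-q,g\rangle$. With this sign, put $\lambda=\pm\alpha/(\operatorname{sd}_q(g)+\alpha H)$. Replace $q$ by the distribution proportional to $qe^{\lambda g}$, and return to step 2.

A decoder can replay the recorded corrections without knowing $P$.

## 4 Limits of Compression

### 4.1 The lower bound

Let $\kappa$ be a sufficiently large absolute constant. We assume

$$c^1=1,\qquad \|c\|\le H/\kappa,\qquad \varepsilon\le H/\kappa,\qquad |A|\le|S|/\kappa.\tag{4}$$

**Theorem 2.** *Assume (4). Let $J$ be a set of actuators with $\sum_{k\in J}1/c^k\le1/\kappa$. Put $C=\max_{k\in J}c^k$ and $\nu=\sum_{k\in J}C/c^k$, with $C=\nu=|A^J|=1$ if $J$ is empty. For every divisor $D$ of $L$ with $\max\{2,C\}\le D\le|S|/(\kappa\nu\ln|S|)$,*

$$\operatorname{Mem}(c,\varepsilon)\ \ge\ \frac{|S||A^J|}{\kappa\nu}\,\min\Big\{D,\ \frac{H^3}{\nu\varepsilon^2}\Big\}.$$

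The proof is in Appendix B. The hard MDP repeatedly offers a bet that the current phase lies in a certain set. The kernel does not depend on time, so the MDP cannot tell whether an offer wins. The agent can prove that it does, by changing each slow actuator when that actuator is due. This proof is needed only for accepted offers, so its duration does not limit the rate of offers.

Before each offer, the agent chooses between two distributions over bets. Take $J=\emptyset$ for illustration. With $d\ge H$ possible bets, each distribution wins with probability of order $1/H$. Their relative difference is typically of order $\sqrt{H/d}$, and its sign depends on the state and the phase. Guessing these signs loses order $H\sqrt{H/d}$ in value. We arrange that knowing them takes order $d$ bits per state, which gives $d\approx H^3/\varepsilon^2$.

### 4.2 Consequences

The first consequence concerns each individual vector of periods.

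**Corollary 1.** *Assume (4), $L\ge2$, and $|S|\ge\kappa\ln|S|\cdot\min\{L,\ c_{\max}H^3/\varepsilon^2\}$. Then*

$$\operatorname{Mem}(c,\varepsilon)\ge\kappa^{-1}|S|\min\{L,H^3/\varepsilon^2\}.$$

*For bounded $|A|$, this is tight up to logarithmic factors. If also $L\le H^3/\varepsilon^2$, then $\operatorname{Mem}(c,\varepsilon)=\Theta(L|S|)$.*

Under these conditions, allowing a loss of $\sqrt{H^3/L}$ saves only a constant factor over the exact table of [1]. This includes neural representations, when their size is measured in bits.

The second consequence determines the worst case for each number of actuators.

**Corollary 2.** *Fix $m\ge2$. Suppose $|A^1|=2$, $|A|\le|S|/\kappa$, $\varepsilon\le H/\kappa$, and that $H$ and $|S|$ exceed a constant depending on $m$. Then*

$$\max_{c:\,c^1=1}\operatorname{Mem}(c,\varepsilon)=\tilde\Theta\Big(|S||A|\min\Big\{H^{m-1},\ |S|,\ \frac{H^3}{\varepsilon^2}\Big\}\Big).$$

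*The hidden constants and powers of $\ell$ depend only on $m$.*

Both corollaries are proved in Appendix C.

## 5 Related Work

**Action persistence.** Metelli et al. [2] study a common persistence for all actuators, under which one decision rule suffices. The model with several persistences and its $L$-periodic solution are due to [1]. We know of no earlier memory lower bound for that model.

**Information in a policy.** Harwood, Faustino and Altair [3] show that, under a uniform prior, an optimal deterministic stationary policy conveys $|S|\log|A|$ bits about the environment. Richens et al. [4] recover a transition model from an agent that can achieve many multi-step goals. Our nearly quadratic lower bound needs only a single reward function. Zhao et al. [5] encode a sequence of value iterates by storing either the iterates or the model, which parallels the first two terms of Theorem 1.

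**Techniques.** Arumugam and Van Roy [6] study lossy models that preserve values. Algorithm 1 uses the multiplicative-weights method of Hardt and Rothblum [7], with a step size that depends on the variance. Its analysis adapts the total-variance argument of Azar, Munos and Kappen [8]. Their minimax sample complexity for ordinary MDPs has the same form $|S||A|H^3/\varepsilon^2$ as our third term. Lower bounds of order $\varepsilon^{-2}$ obtained by hiding random signs in nearly orthogonal queries are familiar from sketching [9, 10]. Here the queries must be generated by the update schedule, and we use shifts of a Rudin–Shapiro sequence [11] for this purpose.

## 6 Discussion and Conclusion

Under the conditions of Corollary 2, the best of the table, the model and the sketch is an optimal representation in the worst case, up to logarithms. Nested periods need only $\tilde O(|S||A|H)$ bits, whereas coprime periods can require nearly the whole model.

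The results have some limitations. The upper bound measures storage: its encoder knows the model, and the decoder's working space is not counted. The lower-bound constants are large and unoptimized. For an individual $c$, matching the $|S|$ term requires a suitable divisor of $L$. Matching the factor $|A|$ requires slow periods that are long and comparable. We leave the remaining cases open.

## Appendix A Proof of Theorem 1

Define the gap $\delta_t=V_t^*(s_t,a_{t-1})-Q_t^*(s_t,a_t)\ge0$. For any agent, telescoping (1) gives

$$\mathbb E\Big[Q_t^*(s_t,a_t)-\sum_{j\ge0}\gamma^jr_{t+j}\Big]=\sum_{j\ge1}\gamma^j\,\mathbb E\delta_{t+j}.\tag{5}$$

If $t$ and $t'$ have the same pattern, then $h$ applications of (1) give, in any MDP,

$$\|Q_t^*-Q_{t'}^*\|_\infty,\ \|V_t^*-V_{t'}^*\|_\infty\le\gamma^hH\le\alpha^2H/8.\tag{6}$$

**Lemma 1.** *Algorithm 1 corrects each row at most $\alpha^{-2}\ln|S|$ times.*

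*Proof.* In a correction, let $\bar g=g-\langle q,g\rangle$. Since $|\lambda\bar g|\le1$,

$$\langle q,e^{\lambda\bar g}\rangle\le1+\lambda^2\operatorname{sd}_q(g)^2\le e^{\alpha^2}.$$

Thus $\mathrm{KL}(p\|q)$ decreases by $\lambda\langle p,\bar g\rangle-\ln\langle q,e^{\lambda\bar g}\rangle\ge2\alpha^2-\alpha^2$. This divergence starts at most $\ln|S|$ and remains nonnegative. ∎

**Lemma 2.** *The policy returned by Algorithm 1 satisfies (3).*

*Proof.* Rounding the rewards costs at most $\varepsilon/4$, so we work with the rounded rewards. Apply (6) to the surrogate MDP. The stopping rule then implies, for every $t,s,a$ and both test functions $g$,

$$|\langle p-q,g\rangle|\le2\alpha\operatorname{sd}_q(g)+3\alpha^2H.\tag{7}$$

Let $f=\hat V_t(\cdot,a)$ and $\sigma=\operatorname{sd}_q(f)$. The map $x\mapsto x^2/H$ is 2-Lipschitz on $[0,H]$, so $\operatorname{sd}_q(f^2/H)\le2\sigma$. By (7),

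$$\langle q-p,f^2\rangle\le4\alpha H\sigma+3\alpha^2H^2\le\sigma^2/2+11\alpha^2H^2.$$

Consequently,

$$\sigma^2\le2\big(\langle p,f^2\rangle-\langle q,f\rangle^2\big)+22\alpha^2H^2.\tag{8}$$

Run any policy under the true kernel from time $t$ and a pair $(s_0,a_0)$, indexing subsequent steps by $j$. Let $p_j,q_j$ be the true and surrogate rows at $(s_j,a_j)$. With $f_j=\hat V_{t+j+1}(\cdot,a_j)$, put

$$u_j=\langle q_j,f_j\rangle,\qquad Y_{j+1}=f_j(s_{j+1}),\qquad e_j=\langle p_j-q_j,f_j\rangle,\qquad \mathcal E=\sum_{j\ge0}\gamma^{j+1}\mathbb E|e_j|.$$

For $j\ge1$ we have $Y_j\ge R(s_j,a_j)+\gamma u_j$, with equality for the greedy policy. Also $\mathbb EY_{j+1}=\mathbb E(u_j+e_j)$. Telescoping gives

$$Q_t^\pi(s_0,a_0)-\hat Q_t(s_0,a_0)\le\sum_{j\ge0}\gamma^{j+1}\mathbb Ee_j,\tag{9}$$

again with equality for the greedy policy.

Since $0\le\gamma u_j\le Y_j\le H$ for $j\ge1$,

$$\begin{aligned}\sum_{j\ge0}\gamma^{j+1}\mathbb E[Y_{j+1}^2-u_j^2]&\le\sum_{j\ge1}\gamma^j\mathbb E[Y_j^2-\gamma^2u_j^2]\\&\le2H\sum_{j\ge1}\gamma^j\mathbb E[Y_j-\gamma u_j]\le2H(H+\mathcal E).\end{aligned}$$

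Set $x=\mathcal E/H$ and $\beta=\alpha\sqrt H\le1/32$. Combining the last display with (7), (8) and Cauchy–Schwarz yields

$$x\le2\beta\sqrt{4+4x+22\beta^2}+3\beta^2\le2\beta(2+x+6\beta^2)+3\beta^2.$$

Hence $x\le5\beta$ for every policy. Apply (9) to an optimal policy and to the greedy policy. Their values differ by at most $10\beta H<\varepsilon/2$. ∎

**Proof of Theorem 1.** A decision rule for the due set $I$ takes $|S|(|A|/|A^I|)\lceil\log_2|A^I|\rceil\le|S||A|$ bits. Store an optimal rule for each representative time, and use it whenever that pattern occurs. By (5) and (6), the loss is at most $\alpha^2H^2/4\le\varepsilon$. This gives the first term.

For the second term, round the rewards as in Algorithm 1. Round each transition row to a distribution within $\ell_1$-distance $\varepsilon/(4H^2)$. This takes $O(|S|\ell)$ bits per row and changes each policy's value by at most $\varepsilon/2$. An optimal policy of the rounded model therefore satisfies (3).

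The due times of one actuator within a pattern are determined by its first due time, or by there being none. Thus $\Lambda\le(h+1)^m$, and an actuator of period one contributes no factor. Each correction consequently takes $O(m\ell)$ bits. Lemmas 1 and 2 give the third term.

Finally, suppose the periods are nested. At most $h$ patterns contain no due actuator of period greater than $h$. In every other pattern, such actuators are due at exactly one position. That position and the slowest actuator due there determine the pattern. Hence $\Lambda\le(m+1)h$. ∎

## Appendix B Proof of Theorem 2

### B.1 Parameters

Let $K=|A^J|$ and $\rho=\sum_{k\in J}1/c^k$. Put $w=\lfloor1/(10^5\rho)\rfloor\ge1$, or $w=1$ if $J$ is empty. Then $\mu=C/w$ satisfies $1\le\mu\le\min\{C,\ 2\cdot10^5\nu\}$. Define

$$p=\frac{\mu}{100H},\qquad d_0=\frac{H^3}{10^{18}\mu\varepsilon^2},\qquad \Delta=\lceil D/d_0\rceil,\qquad d=\lfloor D/\Delta\rfloor.$$

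Let $Z$ be the least power of two that is at least $\max\{2,2pd\}$. By (4), $d_0\ge\kappa^3/10^{18}\ge8$. Using $Z\le\max\{2,4pd\}$, we obtain

$$2\le Z\le d\le d_0,\qquad \frac D\Delta\ge\frac{\min\{D,d_0\}}2,\qquad \frac\varepsilon H\le\frac{10^{-9}}{\sqrt Z}.\tag{10}$$

The Rudin–Shapiro construction [11] gives signs $\psi_0,\dots,\psi_{Z-1}$ with $|\sum_i\psi_iz^i|^2\le2Z$ whenever $|z|=1$. Define $\phi:\mathbb Z_D\to\{0,\pm1\}$ by $\phi(x)=\psi_{\lfloor x/\Delta\rfloor}$ for $0\le x<\Delta Z$, and $\phi(x)=0$ otherwise.

Let $X=\{0,\Delta,\dots,(d-1)\Delta\}\subseteq\mathbb Z_D$. Its cyclic gaps equal $\Delta$, except for one in $[\Delta,2\Delta)$. Therefore

$$Z_\tau:=\sum_{x\in X}|\phi(x+\tau)|\in\{Z-1,Z\}\quad\text{for every }\tau.$$

**Lemma 3.** *For every $y:\mathbb Z_D\to\mathbb R$,*

$$\sum_{x\in X}\Big(\sum_{\tau\in\mathbb Z_D}y(\tau)\phi(x+\tau)\Big)^2\le4\Delta Z\|y\|_2^2.$$

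*Proof.* Put $U_j=\sum_{e=0}^{\Delta-1}y(j\Delta+e)$ for $-d<j<Z$, and $U_j=0$ otherwise. At $x=k\Delta$, the inner sum is $\sum_i\psi_iU_{i-k}$. By Parseval's identity, the left side is at most $2Z\sum_jU_j^2$. The sums $U_j$ cover each residue at most twice, so Cauchy–Schwarz gives $\sum_jU_j^2\le2\Delta\|y\|_2^2$. ∎

### B.2 The hard MDPs

Fix a surjection $\operatorname{bit}:A^k\to\{\pm1\}$ for each actuator. Since $D\mid L$, we can write $D=D_2\cdots D_m$ with pairwise coprime $D_k\mid c^k$. We identify $\mathbb Z_D$ with $\prod_{k=2}^m\mathbb Z_{D_k}$.

An instance is specified by signs $\theta_u(x)$, for $x\in X$ and *addresses* $u\in[n]\times A^J$. To *start a load* is to move to $\mathrm{load}(v)$ with $v$ uniform in $A^J$. To *start a round* is to move to $\mathrm{choice}(i)$ with $i$ uniform in $[n]$. Under the executed action $a$, the transitions are as follows.

1. **$\mathrm{load}(v)$.** Stay with probability $1-1/C$. Otherwise the load ends: start a round if $a^J=v$, and start a new load if not.
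2. **$\mathrm{choice}(i)$.** Let $u=(i,a^J)$, and call $\xi=\operatorname{bit}(a^1)$ the *answer*. With probability $2pd/Z$, draw $x$ uniformly from $X$ and move to $\mathrm{offer}(x,\xi\theta_u(x))$. Otherwise move to $\mathrm{offer}(0,0)$.
3. **$\mathrm{offer}(x,\sigma)$.** If $\operatorname{bit}(a^1)=-1$, the agent *passes*: start a round with probability $1-1/w$, and a load otherwise. If $\operatorname{bit}(a^1)=1$, the agent *claims*: move to $\mathrm{check}(2,x-1,\sigma,\operatorname{bit}(a^2))$.
4. **$\mathrm{check}(k,x,\sigma,\beta)$.** If $\operatorname{bit}(a^k)=\beta$, subtract one from coordinates $k,\dots,m$ of $x$ and remain in stage $k$. Otherwise stage $k$ ends. For $k<m$, subtract one from coordinates $k+1,\dots,m$ and enter stage $k+1$ with $\beta=\operatorname{bit}(a^{k+1})$. For $k=m$, move to $\mathrm{prize}$ if $\sigma\phi(x)=1$, and start a load otherwise.
5. **$\mathrm{prize}$.** Stay with probability $\gamma$, and otherwise start a load.

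The reward is one at $\mathrm{prize}$ and zero elsewhere. There are at most $K+6mD\le|S|/2$ states other than choice states. We use all remaining states as choice states, so $n\ge|S|/2$.

Call $\mathrm{offer}(x,\sigma)$ *winning at time $\tau$* if $\sigma\phi(x+\tau)=1$. Suppose it is claimed at time $\tau$. Until stage $k$ ends, coordinate $k$ at time $t$ equals $x+\tau-t$ modulo $D_k$. The stage can end only when actuator $k$ changes, which requires $D_k\mid t$. That coordinate then stays at $x+\tau$. Thus a completed check reaches the prize exactly when the claimed offer was winning. Changing each actuator as early as possible completes the check within $\|c\|$ steps of the claim.

Put $f_u(\tau)=\sum_{x\in X}\theta_u(x)\phi(x+\tau)$. A round at time $t$, with address $u$ and answer $\xi$, produces a winning offer with probability

$$p\,\frac{Z_{t+1}+\xi f_u(t+1)}Z\le2p.\tag{11}$$

### B.3 Optimal values

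**Lemma 4.** *In every instance, $Q_t^*\ge10^{-5}H$ everywhere. At a round with address $u$ and answer $\xi$,*

$$\delta_t\ge\frac{\mu}{400Z}\big(|f_u(t+1)|-\xi f_u(t+1)\big).\tag{12}$$

*Proof.* A visit to the prize has expected length $H$ and expected discounted reward $1/(1-\gamma^2)\ge H/2$.

Fix the time and the held actions. All winning offers have one optimal value $W^+$, and all losing offers have one value $W^-$. Indeed, a pass forgets the offer, the duration of a check depends only on the actions, and its outcome depends only on whether the offer wins. Neither value depends on the previous value of actuator 1.

Claiming gives $W^+\ge\gamma^{\|c\|}H/2\ge0.49H$. After a losing offer, reward requires a later round to produce a winning one. At each step a load ends with probability at most $1/C$, and at most $w$ rounds follow it in expectation. The expected discounted number of future rounds is therefore at most $w+wH/C\le2H/\mu$. By (11),

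$$W^-\le(2H/\mu)(2p)H=0.04H.$$

Thus $\gamma(W^+-W^-)\ge H/4$. Comparing the two answers in (11), with the other actuators unchanged, proves (12).

For the first assertion, consider the following policy. It moves the actuators in $J$ to each load's target as soon as possible, answers uniformly at random, claims exactly the winning offers, and completes checks promptly. Within $\|c\|$ steps it reaches the prize, a load or a round. The first case gives value at least $0.49H$, so consider the others.

A load lasts at least $C$ steps with probability at least $1/e$, and then its target is met. The expected time from a load to a round is therefore at most $3C$.

Let $n_0=\lceil H/(100\mu)\rceil\le H/(50\mu)$. If all offers were passed, the time $T$ needed to finish $n_0$ rounds would satisfy

$$\mathbb ET+\|c\|\le2\|c\|+3C+n_0(2+3\mu)\le H/5.$$

The times of these rounds do not depend on the offers. Given those times, the offers win independently, each with probability at least $p/2$. At least one wins with probability at least $10^{-4}/3$. Using $\gamma^j\ge1-j/H$, we get

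$$V_t^*\ge\frac{10^{-4}}3\cdot\frac45\cdot\frac H2.$$

Since $\gamma\ge0.99$, the bound on $Q_t^*$ follows from (1). ∎

### B.4 A near-optimal agent plays many fresh rounds

Fix a $B$-bit agent that satisfies (2) on every instance. Draw the signs $\theta$ independently and uniformly, and start at the prize. There are finitely many instances, so (2) also holds after averaging over $\theta$.

Put $N=\lceil10^{-4}K\rceil$ and divide time into windows of length $ND$. A round at time $t$ is *fresh* if:

- no actuator in $J$ is due at $t$; and
- its pair $(a_t^J,\ t\bmod D)$ differs from that of every earlier round in the window.

**Lemma 5.** *As $T\to\infty$, the expected number of fresh rounds before time $T$ is at least $(2\cdot10^{-4}/\mu-o(1))T$.*

*Proof.* By (2), (4) and Lemma 4, the expected average reward is at least $8\cdot10^{-6}-o(1)$. By (11), each round generates at most $2pH=\mu/50$ expected reward. The expected number of rounds is thus at least $(4\cdot10^{-4}/\mu-o(1))T$. If $J$ is empty, then $N=1$ and every round is fresh.

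Otherwise, condition on the history before a load starts, and let $t_0$ be its last step. The subsequent round with index $j\ge0$ can occur only at $t=t_0+1+2j$. It also requires $j$ independent continuation coins to succeed, which has probability $(1-1/w)^j$. It can fail to be fresh in two ways.

First, an actuator in $J$ may be due in $(t_0,t]$. The load's length is geometric with mean $C$, so each residue modulo $c^k$ has probability at most $1/C+1/c^k\le2/c^k$. This event therefore has probability at most $2(2j+1)\rho$.

If that event does not occur, then $a_t^J$ is the load's target and $t-t_0<C\le D$. Every earlier round with the same residue modulo $D$ preceded this load. At most $N-1$ of them lie in the current window. The target is uniform and independent of the earlier history and the load's length. It repeats one of their settings with probability at most $(N-1)/K$.

The expected number of non-fresh rounds per load is consequently at most

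$$\sum_{j\ge0}(1-1/w)^j\Big(2(2j+1)\rho+\frac{N-1}K\Big)\le4w^2\rho+10^{-4}w\le2\cdot10^{-4}w.$$

At most $1+T/C$ loads start before $T$ in expectation. Subtracting proves the lemma. ∎

### B.5 Small memory forces wrong answers

**Lemma 6.** *Let $F$ be the number of fresh rounds in a window. The expected sum of the gaps in that window is at least*

$$\frac{\mu}{400\sqrt Z}\Big[\frac{\mathbb EF}{64}-NKD^2e^{-n/128}-\frac{128\Delta}{n}\big(B+2ND\ln|S|\big)\Big].$$

*Proof.* Condition on the agent's private randomness, which is independent of $\theta$. At a fresh round $t$, let $v_t=a_{t-1}^J=a_t^J$. Let $\xi_t(i)$ be the answer that the agent would give if the choice state were $i$.

The actual index is uniform, given $\theta$, the past, and the event that a fresh round occurs. By (12), the expected sum of gaps is at least $\mu\,\mathbb E[G_0-G]/(400Zn)$, where

$$G_0=\sum_{t\text{ fresh}}\sum_{i=1}^n|f_{i,v_t}(t+1)|,\qquad G=\sum_{t\text{ fresh}}\sum_{i=1}^n\xi_t(i)f_{i,v_t}(t+1).$$

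Each $f_u(\tau)$ is a sum of $Z_\tau\ge Z/2$ independent signs. Its fourth moment is at most $3Z_\tau^2$, so the Paley–Zygmund inequality gives $\Pr(|f_u(\tau)|\ge\sqrt Z/3)\ge3/16$.

Apply Hoeffding's inequality and a union bound over $(v,\tau)$. Except with probability $KDe^{-n/128}$, every pair $(v,\tau)$ has at least $n/8$ indices $i$ with $|f_{i,v}(\tau)|\ge\sqrt Z/3$. Since $F\le ND$,

$$\mathbb EG_0\ge\frac{n\sqrt Z}{32}\big(\mathbb EF-NKD^2e^{-n/128}\big).\tag{13}$$

Define the *record* of the window to consist of its $ND$ states, together with the memory, previous action and previous reward at its start. There are at most $M=2^{B+1}|A||S|^{ND}$ records, and $\ln M\le B+2ND\ln|S|$. A record determines the fresh rounds, their settings $v_t$, and all the answers $\xi_t(i)$.

For each fixed record $\omega$, the formula for $G$ defines a linear function $G_\omega$ of $\theta$. Let $F_\omega$ be the record's number of fresh rounds. These rounds have distinct pairs $(v_t,t\bmod D)$. Applying Lemma 3 at each address therefore bounds the sum of the squared coefficients of $G_\omega$ by $4\Delta ZnF_\omega$.

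Take $\lambda=1/(128\Delta\sqrt Z)$. Under the unconditioned uniform law of $\theta$,

$$\mathbb E\exp\Big(\lambda\big(G_\omega-n\sqrt ZF_\omega/64\big)\Big)\le1.$$

Summing over records and applying Jensen's inequality gives

$$\mathbb E\max_\omega\big(G_\omega-n\sqrt ZF_\omega/64\big)\le128\Delta\sqrt Z\ln M.\tag{14}$$

The maximum includes the realized record, however that record depends on $\theta$. Combining (13) and (14) proves the lemma. ∎

**Proof of Theorem 2.** By (2), (5) and (10), the upper limit of the expected average gap is at most

$$\frac{\varepsilon}{\gamma H}\le\frac{2\cdot10^{-9}}{\sqrt Z}.$$

By Lemmas 5 and 6, its lower limit is at least

$$\frac1{400\sqrt Z}\Big[3\cdot10^{-6}-\mu KDe^{-n/128}-\frac{256\mu\Delta\ln|S|}n-\frac{128\mu\Delta B}{nND}\Big].$$

We have $n\ge|S|/2$, $K\le|S|$, $\Delta\le D$, and $\mu D\ln|S|\le2\cdot10^5|S|/\kappa$. Also $|S|\ge\kappa$. For large $\kappa$, the two middle terms in the bracket therefore sum to at most $10^{-6}$.

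If the last term were at most $10^{-6}$, the lower limit would be at least $2.5\cdot10^{-9}/\sqrt Z$, a contradiction. Hence

$$B\ge\frac{10^{-6}}{128}\cdot\frac{nN}{\mu}\cdot\frac D\Delta.$$

Substituting $N\ge10^{-4}K$, $\mu\le2\cdot10^5\nu$ and (10) proves the theorem for a sufficiently large $\kappa$. ∎

## Appendix C Proofs of the Corollaries

**Proof of Corollary 1.** Take $J=\emptyset$. If $L\le c_{\max}H^3/\varepsilon^2$, take $D=L$. Otherwise, multiply prime factors of $L$, with multiplicity, until the product $D$ first reaches $H^3/\varepsilon^2$. Each factor is at most $c_{\max}$, so $D\le c_{\max}H^3/\varepsilon^2$. In both cases Theorem 2 gives the lower bound. Theorem 1, with $\Lambda\le L$, gives the upper bounds. ∎

**Proof of Corollary 2.** The upper bound follows from Theorem 1 and $h=O(H\ell)$. For the lower bound, set

$$x=\min\Big\{\frac H{2\kappa m},\ \frac12\Big(\frac{|S|}{2\kappa m\ln|S|}\Big)^{1/(m-1)}\Big\}.$$

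When $H$ and $|S|$ are large in terms of $m$, we have $x\ge\kappa m$. The prime number theorem then also supplies $m-1$ distinct primes in $[x,2x]$. Use them as $c^2,\dots,c^m$, and take $J=\{2,\dots,m\}$ and $D=L$.

Then $\nu\le2m$, $|A^J|=|A|/2$, and all the hypotheses of Theorem 2 hold. Finally,

$$D\ge x^{m-1}=\Omega_m\big(\min\{H^{m-1},\ |S|/\ln|S|\}\big),$$

which gives the stated bound. ∎
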